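\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\numberwithin{The}{section}

\newcommand{\RV}{\mathrm{RV}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newenvironment{pf}{\noindent{\sl Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Mercerian Theorems for Conditional Moments of Multivariate Liouville Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ and $T$ be the sums of two complementary blocks of a Liouville random vector whose driving function is continuous with unbounded support, and let $a$ be the total shape parameter of the second block. We ask how much of the law of $T$ given $S=t$ is determined by one finite conditional moment, of order $p>0$, that is known only up to asymptotic equivalence as $t\to\infty$. If $a+p\ge1$, then two such distributions with the same $a$ and equivalent moments of order $p$ have equivalent moments of all orders in $(0,p)$, and their conditional laws of $\log T$ merge in the L\'evy metric. No tail regularity is assumed. Both conclusions can fail whenever $a+p<1$. The main tool is a quantitative comparison theorem for Weyl fractional integrals. For every $a>0$, we also characterize the Liouville distributions that are stochastically regularly varying, in the sense of Li, for all small positive indices.
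\end{abstract}

\section{Introduction}
\label{S1}

A Mercerian theorem deduces the tail behavior of a function from the ratio between the function and one of its integral transforms. The converse half of Karamata's theorem is the simplest example. The theorems of Drasin and Shea \cite{DS76} and Jordan \cite{Jordan74} show, for large classes of Mellin convolutions, that a convergent ratio forces regular variation; see also \cite[Chapter 5]{BGT} and \cite{BI99}. In probability, such ratios occur as conditional moments.

This paper studies the conditional moments of a Liouville random vector $X=(X_1,\dots,X_d)$ \cite{GR87}, whose density is proportional to
\begin{equation}
\label{density}
g\Big(\sum_{i=1}^dx_i\Big)\prod_{i=1}^dx_i^{a_i-1},\qquad x_1>0,\dots,x_d>0.
\end{equation}
Here all $a_i>0$, and the driving function $g$ is taken to be continuous with unbounded support. Fix $1\le r<d$, and put $S=\sum_{i\le r}X_i$, $T=\sum_{i>r}X_i$ and $a=\sum_{i>r}a_i$. Li \cite[Theorem 3.7]{Li23} drew two conclusions from regular variation of $g$, whenever the expectations exist. First, the moments $m_p(t)=\EE(T^p\mid S=t)$ are regularly varying with index $p$. Second, $(S,T)$ is \emph{stochastically regularly varying}: if $h$ is regularly varying, then so is $\EE(h(T)\mid S=t)$, with the same index. It is natural to ask whether the first conclusion implies the second when nothing is assumed about the tail of $g$. More generally, does the asymptotic behavior of one conditional moment, however irregular, determine that of the conditional distribution?

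The answer to the general question depends on $a+p$. If $a+p\ge1$, then a finite moment $m_p$, known up to asymptotic equivalence, determines the moments of orders in $(0,p)$ up to asymptotic equivalence, and the conditional law of $\log T$ up to a vanishing L\'evy distance (Theorem \ref{main}). For every $a,p>0$ with $a+p<1$ there is a counterexample to both statements (Theorem \ref{sharp}), although exact knowledge of $m_p$ still determines the distribution. The threshold disappears for regularly varying moments. If Li's second conclusion holds for a single locally bounded $h$ of index $p>0$, then it holds for all locally bounded $h$ with index in $(0,p)$, and the driving functions for which this happens can be described explicitly (Theorem \ref{srv}). They need not be regularly varying.

Conditional moments of \eqref{density} are constant multiples of ratios $W^pf/f$, where $W^p$ is the Weyl fractional integral. For $p=1$ the ratio can be inverted explicitly. For general $p$, the earlier converse results known to us compare it with a fixed model: a power in the Drasin--Shea theory, or a constant in the theory of the integrated Cauchy equation and its stability \cite{LR82,Shimizu80,RS94}. Exact recovery of a distribution from a residual moment of integer order is studied in \cite{NFR98,GK04}. Hashorva and Pakes \cite{HP10} obtain direct and converse tail results for Weyl integrals, and conditional limit laws, within the maximum domains of attraction. In Section 2 we compare two functions neither of which is required to be close to a model. The only structural assumption is that their Weyl integrals are non-increasing, which is automatic for $p\ge1$. Section 3 contains the results on Liouville distributions.

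We write $h\in\RV_\rho$ if $h$ is eventually positive and $h(tx)/h(t)\to x^\rho$ as $t\to\infty$ for all $x>0$. By the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}, the convergence is uniform on compact subsets of $(0,\infty)$. It is uniform on $[\eta,\infty)$, $\eta>0$, if $\rho<0$, and on bounded sets if $\rho>0$ and $h$ is bounded on bounded sets. All functions are measurable, $B(\cdot,\cdot)$ is the beta function, and $u_+^c$ means $u^c$ for $u>0$ and $0$ otherwise.

\section{Functions with comparable Weyl ratios}
\label{S2}

The Weyl fractional integral of order $p>0$ of a non-negative function $f$ is
\[
W^pf(x)=\frac1{\Gamma(p)}\int_x^\infty(s-x)^{p-1}f(s)\,ds.
\]
Tonelli's theorem gives $W^pW^q=W^{p+q}$. The functions for which $W^pf/f$ is exactly a constant, or exactly a multiple of $x^p$, can be found from the following theorem, which is used in Section 3.

\begin{The}
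\label{LauRao}
(Lau and Rao, \cite{LR82}) Let $k$ be positive and locally integrable on $[0,\infty)$. Suppose that $J$ is continuous and non-negative on $[0,\infty)$, that $J(0)=1$, and that $J(x)=\int_0^\infty J(x+y)k(y)\,dy$ for all $x\ge0$. Then $J(x)=e^{-\theta x}$, where $\int_0^\infty e^{-\theta y}k(y)\,dy=1$.
\end{The}

For an arbitrary ratio there is no convolution structure, and we use instead a Markov kernel attached to $f$. Fix $t\ge0$ and $p>0$. Call $f:[t,\infty)\to(0,\infty)$ \emph{admissible} if it is locally bounded and $W^pf(t)<\infty$. Then $F=W^pf$ is positive and locally bounded on $[t,\infty)$. For $t\le x\le y$ and $s>x$, define
\[
F(x,y)=\frac1{\Gamma(p)}\int_y^\infty(u-x)^{p-1}f(u)\,du,\qquad
\lambda_x(s)=\frac{(s-x)^{p-1}f(s)}{\Gamma(p)F(x,s)}.
\]
Let $P_{x,y}$ be the probability measure on $(y,\infty)$ with density proportional to $(s-x)^{p-1}f(s)$. Its survival function is $F(x,s)/F(x,y)$ and its hazard rate is $\lambda_x$. Finally, put
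\[
H(y)=\int_t^y\lambda_t(s)\,ds=\log\frac{F(t)}{F(t,y)}=-\log P_{t,t}((y,\infty)).
\]
The next result bounds the oscillation of a bounded function that is almost harmonic for the kernel $y\mapsto P_{y,y}$. Its constants do not depend on $f$.

\begin{Pro}
\label{harmonic}
Let $f$ be admissible, and let $w$ be a bounded function on $[t,\infty)$ such that $\int w\,dP_{t,t}=0$ and $|w(y)-\int w\,dP_{y,y}|\le\delta$ for all $y\ge t$.
\begin{enumerate}
\item If $p\ge1$, then $|w|\le2^{p+1}\delta\,(1+H)$.
\item If $p<1$ and $F\le F(t)$ on $[t,\infty)$, then $|w|\le2\delta e^{H}$.
\item For every $p>0$, if $\delta=0$ then $w=0$.
\end{enumerate}
\end{Pro}

\begin{pf}
For $t\le x\le y$, let $A(x,y)=\int w\,dP_{x,y}$ and $D(x,y)=A(x,y)-w(y)$. These functions are bounded, and $|D(y,y)|\le\delta$. The function $A(x,\cdot)$ is locally absolutely continuous on $[x,\infty)$, with derivative $\lambda_xD(x,\cdot)$. Since $A(t,t)=0$,
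\begin{equation}
\label{wD}
w(y)=\int_t^y\lambda_t(s)D(t,s)\,ds-D(t,y),
\end{equation}
and it remains to estimate $D$.

Let $x,x'\in[t,y]$ be such that $\lambda_{x'}\le\lambda_x$ on $(y,\infty)$, and let $G$ be the survival function of $P_{x,y}$. Almost everywhere,
\[
\big(G\,A(x',\cdot)\big)'=-\lambda_xGw-(\lambda_x-\lambda_{x'})\,G\,D(x',\cdot).
\]
Integration over $(y,\infty)$ gives
\begin{equation}
\label{coupling}
D(x',y)-D(x,y)=\int\Big(1-\frac{\lambda_{x'}(s)}{\lambda_x(s)}\Big)D(x',s)\,P_{x,y}(ds).
\end{equation}
Hazard rates are compared by means of a cross-ratio. For $x\le y<s$, the definitions give
\begin{equation}
\label{cross}
\frac{\lambda_y(s)}{\lambda_x(s)}=\int\chi(x,y,s,u)^{p-1}P_{y,s}(du),\qquad
\chi(x,y,s,u)=\frac{(s-y)(u-x)}{(s-x)(u-y)},
\end{equation}
and for $u>s$ we have
\begin{equation}
\label{crossbound}
\max\Big\{\frac{s-y}{u-y},\frac{s-y}{s-x}\Big\}\le\chi(x,y,s,u)\le1.
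\end{equation}

Suppose first that $p\ge1$. Then $\lambda_y\le\lambda_x$ on $(y,\infty)$ for $x\le y$. Taking $x'=y$ in \eqref{coupling}, we obtain $|D|\le\delta+Q|D|$, where
\[
Q\varphi(x,y)=\int\Big(1-\frac{\lambda_y(s)}{\lambda_x(s)}\Big)\varphi(y,s)\,P_{x,y}(ds).
\]
The operator $Q$ is positive and $Q1\le1$. To estimate $Q^21$, put $z_0=x$ and $z_1=y$, and draw $z_{n+1}$ from $P_{z_{n-1},z_n}$ successively for $n=1,2,3$. With $q_n=\lambda_{z_n}(z_{n+1})/\lambda_{z_{n-1}}(z_{n+1})\in[0,1]$,
\[
Q^21(x,y)=\EE(1-q_1)(1-q_2)\le1-\tfrac12\EE(q_1+q_2).
\]
Let $\theta=(z_2-z_1)/(z_3-z_1)$. By \eqref{cross} and the two lower bounds in \eqref{crossbound},
\begin{align*}
\EE q_1&=\EE\chi(z_0,z_1,z_2,z_3)^{p-1}\ge\EE\theta^{p-1},\\
\EE q_2&=\EE\chi(z_1,z_2,z_3,z_4)^{p-1}\ge\EE(1-\theta)^{p-1}.
\end{align*}
One of $\theta$ and $1-\theta$ is at least $1/2$, so $Q^21\le1-2^{-p}$. Hence $\sup|D|\le2\delta+(1-2^{-p})\sup|D|$, that is, $\sup|D|\le2^{p+1}\delta$. By \eqref{wD}, this proves (1), and (3) for $p\ge1$.

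Now suppose that $p<1$. Then $\lambda_t\le\lambda_y$ on $(y,\infty)$. Taking $x=y$ and $x'=t$ in \eqref{coupling}, we obtain
\begin{equation}
\label{smallp}
|D(t,\cdot)|\le\delta+K|D(t,\cdot)|,\qquad
K\varphi(y)=\int\Big(1-\frac{\lambda_t}{\lambda_y}\Big)\varphi\,dP_{y,y}.
\end{equation}
If $G$ is the survival function of $P_{y,y}$, then $(Ge^H)'=-(\lambda_y-\lambda_t)Ge^H$, and
\[
G(s)e^{H(s)}=\frac{F(t)}{F(y)}\,\frac{F(y,s)}{F(t,s)}\to\frac{F(t)}{F(y)},\qquad s\to\infty.
\]
Therefore $e^H=F(t)/F+Ke^H$, and iteration yields
\begin{equation}
\label{potential}
K^ne^H\le e^H,\qquad\sum_{n\ge0}K^n\big(F(t)/F\big)\le e^H.
\end{equation}
Since $H(y)\to\infty$ and $F$ is locally bounded, for every $\eta>0$ there is a constant $C_\eta$ such that $1\le\eta e^H+C_\eta F(t)/F$. By \eqref{potential}, $K^n1\to0$ pointwise. If $\delta=0$, iteration of \eqref{smallp} now gives $D(t,\cdot)=0$, and (3) follows from \eqref{wD}. If $F\le F(t)$, it gives $|D(t,\cdot)|\le\delta\sum_nK^n1\le\delta e^H$. Then $|w|\le\delta(e^H-1)+\delta e^H$ by \eqref{wD}, which proves (2).
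\end{pf}

The quotient of two functions with comparable Weyl ratios is in general unbounded. We therefore apply Proposition \ref{harmonic} to the kernel attached to their sum.

\begin{The}
\label{comparison}
Let $f_1,f_2$ be admissible, and normalize them so that $F_i=W^pf_i$ satisfies $F_i(t)=1$. Suppose that
\begin{equation}
\label{close}
\Big|\log\frac{F_1(s)}{f_1(s)}-\log\frac{F_2(s)}{f_2(s)}\Big|\le\epsilon,\qquad s\ge t.
\end{equation}
Let $\pi_i$ be the probability measure with density $(s-t)_+^{p-1}f_i(s)/\Gamma(p)$, and let $\bar\pi$ be the survival function of $\pi=(\pi_1+\pi_2)/2$.
\begin{enumerate}
\item If $F_1$ and $F_2$ are non-increasing, which always holds for $p\ge1$, then
\begin{equation}
\label{harnack}
\frac{|f_2(s)-f_1(s)|}{f_1(s)+f_2(s)}\le\frac{2^p\epsilon}{\bar\pi(s)},\qquad s\ge t.
\end{equation}
\item If $p\ge1$, then the right side of \eqref{harnack} can be replaced by $2^p\epsilon\,(1-\log\bar\pi(s))$, and $|\pi_1(C)-\pi_2(C)|\le2^{p+1}\epsilon$ for every Borel set $C$.
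\item If $\epsilon=0$, then $f_1=f_2$. This holds for every $p>0$, without monotonicity.
\end{enumerate}
\end{The}

\begin{pf}
Put $f=f_1+f_2$ and $w=(f_2-f_1)/f$. Then $P_{t,t}=\pi$, so that $e^{-H}=\bar\pi$. Moreover,
\[
w(y)=\tanh\Big(\frac12\log\frac{f_2(y)}{f_1(y)}\Big),\qquad
\int w\,dP_{y,y}=\frac{F_2(y)-F_1(y)}{F_1(y)+F_2(y)}=\tanh\Big(\frac12\log\frac{F_2(y)}{F_1(y)}\Big).
\]
The second expression vanishes at $y=t$, and by \eqref{close} the two expressions differ by at most $\epsilon/2$. Proposition \ref{harmonic}, with $\delta=\epsilon/2$, and the inequality $1+H\le e^H$ give all the pointwise statements. The total variation distance between $\pi_1$ and $\pi_2$ is $\int|w|\,d\pi$. Since $H$ has the standard exponential law under $\pi$, this is at most $2^{p+1}\epsilon$ when $p\ge1$.
\end{pf}

\begin{Rem}
\begin{enumerate}
\item Identity \eqref{coupling} is an analytic form of the coupling of renewal processes through their failure rates, due to Brown \cite{Brown80} and Lindvall \cite{Lindvall86}. The steps of our chain are not identically distributed. Uniformity in $f$ comes from \eqref{crossbound} for $p\ge1$ and from \eqref{potential} for $p<1$.
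\item Suppose that $f$ is admissible, $W^pf$ is non-increasing, and $W^pf(t)/f(t)\sim ct^p$ with $0<c<\infty$. Choose $\beta>p$ with $\Gamma(\beta-p)/\Gamma(\beta)=c$, and compare $f$ with $s^{-\beta}$ on $[t,\infty)$. For fixed $x\ge1$, $\bar\pi(xt)$ stays bounded away from $0$ as $t\to\infty$, so \eqref{harnack} gives $f\in\RV_{-\beta}$. The Drasin--Shea conclusion for these functions is thus the case in which one of $f_1,f_2$ is a power.
\end{enumerate}
\end{Rem}

\section{Conditional moments of multivariate Liouville distributions}
\label{S3}

The parameters $a_1,\dots,a_d$ and the index $r$ are fixed in this section. A \emph{driving function} is a continuous function $g:(0,\infty)\to[0,\infty)$ with unbounded support such that $\int_0^\infty t^{a_1+\dots+a_d-1}g(t)\,dt<\infty$. The function $f=W^ag$ is then positive and continuous. Given $S=t$, the variable $T$ has density
\[
\frac{y^{a-1}g(t+y)}{\Gamma(a)f(t)},\qquad y>0,
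\]
and $(X_{r+1},\dots,X_d)$ is $T$ times an independent Dirichlet vector \cite{GR87}. In particular, the conditional joint moments considered in \cite{Li23} are constant multiples of moments of $T$. We write $\PP_t$ and $\EE_t$ for conditional probability and expectation given $S=t$. Direct integration gives
\begin{equation}
\label{williamson}
\phi_t(x):=\frac{f(t+x)}{f(t)}=\EE_t(1-x/T)_+^{a-1},\qquad x\ge0,
\end{equation}
and, for $q>0$,
\begin{equation}
\label{moments}
m_q(t)=\EE_tT^q=\frac1{B(a,q)}\int_0^\infty x^{q-1}\phi_t(x)\,dx=\frac{\Gamma(a+q)}{\Gamma(a)}\,\frac{W^qf(t)}{f(t)}.
\end{equation}

Let $\mathcal H_p$ be the class of functions $h:(0,\infty)\to(0,\infty)$ such that $h(y)$ is non-decreasing and $h(y)/y^p$ is non-increasing. It contains the powers $y^q$, $0\le q\le p$, and their truncations $\min\{y^q,c\}$. Quantities belonging to a driving function $g_i$ carry a superscript $(i)$.

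\begin{The}
\label{main}
Let $p>0$ and $t>0$, and let $g_1,g_2$ be driving functions with finite conditional moments of order $p$.
\begin{enumerate}
\item If $m_p^{(1)}=m_p^{(2)}$ on $[t,\infty)$, then $g_1$ and $g_2$ are proportional on $[t,\infty)$.
\item Suppose that $a+p\ge1$. For every $\eta>0$ there is an $\epsilon>0$, depending only on $a$, $p$ and $\eta$, with the following property. If $|\log(m_p^{(1)}/m_p^{(2)})|\le\epsilon$ on $[t,\infty)$, then
\[
\sup_{h\in\mathcal H_p}\Big|\log\frac{\EE_t^{(1)}h(T)}{\EE_t^{(2)}h(T)}\Big|\le\eta,
\]
and the L\'evy distance between the laws of $\log T$ under $\PP_t^{(1)}$ and $\PP_t^{(2)}$ is at most $\eta$.
\end{enumerate}
In particular, if $a+p\ge1$ and $m_p^{(1)}(t)\sim m_p^{(2)}(t)$ as $t\to\infty$, then $\EE_t^{(1)}h(T)\sim\EE_t^{(2)}h(T)$ uniformly in $h\in\mathcal H_p$, and the L\'evy distance tends to $0$.
\end{The}

\begin{pf}
The functions $f_i=W^ag_i$ are admissible on $[t,\infty)$. We multiply each $g_i$ by a constant so that $W^pf_i(t)=1$.

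(1) By \eqref{moments} and Theorem \ref{comparison} (3), $f_1=f_2$ on $[t,\infty)$. Hence $m_q^{(1)}(t)=m_q^{(2)}(t)$ for $0<q<p$. A measure on $(0,\infty)$ is determined by its Mellin transform on an open interval where the transform is finite. The two conditional densities at $t$ therefore agree, and (1) follows.

(2) Since $a+p\ge1$, the functions $W^pf_i=W^{a+p}g_i$ are non-increasing, and Theorem \ref{comparison} (1) applies. Put $\tau=\sqrt\epsilon$, assume that $\tau\le1/4$, and choose $x_0>0$ with $\bar\pi(t+x_0)=\tau$. Write
\[
\phi=\phi_t^{(1)}+\phi_t^{(2)},\qquad\Delta=|\phi_t^{(1)}-\phi_t^{(2)}|,\qquad N(h)=\EE_t^{(1)}h(T)+\EE_t^{(2)}h(T).
\]
Note that $N(h)<\infty$ for $h\in\mathcal H_p$. With $L=\frac12\log(f_2/f_1)$, inequality \eqref{harnack} gives $|\tanh L|\le2^p\tau$ on $[t,t+x_0]$. Since $\Delta(x)/\phi(x)=|\tanh(L(t+x)-L(t))|$ and $\tanh$ is subadditive on $[0,\infty)$,
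\begin{equation}
\label{bulk}
\Delta\le2^{p+1}\tau\phi\quad\mbox{on }[0,x_0].
\end{equation}

To control $\phi$ beyond $x_0$, observe that each $\pi_i$ gives mass at most $2\tau$ to $(t+x_0,\infty)$. Hence $\int_{x_0}^\infty x^{p-1}\phi\,dx\le4\tau\int_0^{x_0}x^{p-1}\phi\,dx$. Considering separately $y\le2x_0$ and $y>2x_0$, we also find, for $h\in\mathcal H_p$,
\[
\int_0^{x_0}\Big(\frac x{x_0}\Big)^p\Big(1-\frac xy\Big)_+^{a-1}\frac{dx}x\le C\min\Big\{1,\Big(\frac y{x_0}\Big)^p\Big\}\le C\frac{h(y)}{h(x_0)},
\]
where $C$ depends only on $a$ and $p$. As $h(x)\le h(x_0)(x/x_0)^p$ for $x\ge x_0$, these two estimates and \eqref{williamson} give
\begin{equation}
\label{tail}
\int_{x_0}^\infty h(x)\phi(x)\frac{dx}x\le4C\tau N(h),\qquad h\in\mathcal H_p.
\end{equation}

We next invert \eqref{williamson} on a smooth step function. Fix $c>1$ and a smooth non-decreasing $\psi$ that equals $0$ on $(0,1]$ and $1$ on $[c,\infty)$. From now on $C$ denotes constants depending only on $a$, $p$ and $\psi$. Take an integer $n>a$ and set
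\[
\rho(x)=\frac1{\Gamma(a)\Gamma(n-a)}\,\frac{d^n}{dx^n}\int_0^x(x-y)^{n-a-1}y^{a-1}\psi(y)\,dy.
\]
This function is smooth, vanishes on $(0,1]$, and solves Abel's equation
\begin{equation}
\label{abel}
\psi(y)=\int_1^\infty(1-x/y)_+^{a-1}\rho(x)\,dx.
\end{equation}
If $\psi$ is replaced by $1$, the integral defining $\rho$ becomes a multiple of $x^{n-1}$. We may therefore replace $\psi$ there by $\psi-1$, which vanishes on $[c,\infty)$. Differentiating under the integral for $x>2c$ shows that $|\rho(x)|\le Cx^{-a-1}$. Also,
\begin{equation}
\label{exact}
\int_1^\infty(1-x/y)_+^{a-1}x^{-a-1}dx=\frac1a(1-1/y)_+^a\le\frac1a\mathbf 1\{y>1\}.
\end{equation}
By \eqref{williamson}, \eqref{abel} and Fubini's theorem, $\EE_t^{(i)}\psi(T/z)=\int_1^\infty\rho(x)\phi_t^{(i)}(zx)\,dx$ for $z>0$. Using \eqref{bulk} and \eqref{exact} where $zx\le x_0$, and $\Delta\le\phi$ elsewhere, we obtain
\begin{equation}
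\label{step}
\big|\EE_t^{(1)}\psi(T/z)-\EE_t^{(2)}\psi(T/z)\big|\le C\tau\sum_{i=1}^2\PP_t^{(i)}(T>z)+C\int_{\max\{z,x_0\}}^\infty\phi(x)\frac{dx}x.
\end{equation}
By \eqref{tail} with $h=1$, the right side is at most $C\tau$. Thus $\PP_t^{(1)}(T>cz)\le\PP_t^{(2)}(T>z)+C\tau$ for all $z>0$, and the same holds with the indices exchanged. The L\'evy distance is therefore at most $\max\{\log c,C\tau\}$.

For $h\in\mathcal H_p$, which is necessarily continuous, put $\tilde h(y)=h(0+)+\int_0^\infty\psi(y/z)\,dh(z)$. Then
\[
c^{-p}h(y)\le h(y/c)\le\tilde h(y)\le h(y).
\]
Integrating \eqref{step} with respect to $dh(z)$ and using \eqref{tail} gives $|\EE_t^{(1)}\tilde h(T)-\EE_t^{(2)}\tilde h(T)|\le C\tau N(h)$. Consequently
\[
(c^{-p}-C\tau)\,\EE_t^{(1)}h(T)\le(1+C\tau)\,\EE_t^{(2)}h(T),
\]
and the same holds with the indices exchanged. To finish, choose first $c$ close to $1$ and then $\epsilon$ small.
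\end{pf}

\begin{Rem}
The proof of (2) uses only \eqref{williamson}, the admissibility of $f$ and the monotonicity of $W^pf$. Let $Y\ge0$ be any unbounded random variable with $\EE Y^p<\infty$. These properties hold with $a=1$ if $f(s)=\PP(Y>s)$ and $T$ is the residual life $Y-t$ given $Y>t$. Hence (2) holds for residual life distributions for every real $p>0$, without any continuity or domain of attraction assumption.
\end{Rem}

The condition $a+p\ge1$ is sharp. Below this threshold, a narrow peak of $g$ produces a peak of $W^{a+p}g$, and differently shaped peaks can give nearly the same moment.

\begin{The}
\label{sharp}
Suppose that $p>0$ and $a+p<1$. There are positive driving functions $g_1,g_2$, with all conditional moments of positive order finite, such that $m_p^{(1)}(t)\sim m_p^{(2)}(t)$ as $t\to\infty$ and the following holds. For some $t_n\to\infty$ and $\delta_n>0$, the laws of $T/\delta_n$ under $\PP_{t_n}^{(1)}$ and $\PP_{t_n}^{(2)}$ converge to two different beta distributions, and
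\[
\lim_{n\to\infty}m_q^{(1)}(t_n)/m_q^{(2)}(t_n)>1\quad\mbox{for every }0<q<p.
\]
\end{The}

\begin{pf}
Put $b=a+p$ and fix $0<\kappa<1-b$. For $\alpha\in\{a,b\}$ and $\theta\in[-\kappa,1]$, let
\[
c_\alpha(\theta)=\frac{\Gamma(1-b+\theta)}{\Gamma(1-b)\Gamma(1-b+\alpha+\theta)},\qquad
R(\theta)=\frac{c_b(\theta)}{c_a(\theta)}=\frac{\Gamma(1-p+\theta)}{\Gamma(1+\theta)}.
\]
These functions are smooth and positive, $R$ is decreasing, and $c_b(0)=1$. Choose a smooth $\omega:\mathbb R\to[0,\kappa]$, supported in $[-1,1]$, with $\omega(0)=\kappa$. Choose also a smooth $\Psi$ that vanishes on $[-3,3]$ and satisfies $-\kappa\le\Psi'\le1$, with $\Psi'=1$ near $-\infty$ and $\Psi'=-\kappa$ near $+\infty$. Define
\begin{align*}
\Phi_{1,n}(u)&=n^3\Psi(u/n^3)+\log n+\int_{-\infty}^u\Big[\frac1n\,\omega\Big(\frac v{n^3}+2\Big)-\omega\Big(\frac v{n^2}\Big)\Big]dv,\\
\Phi_{2,n}(u)&=n^3\Psi(u/n^3)-\log\Big[\frac1n+\frac{R(-\omega(u/n^2))}{R(0)}-1\Big].
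\end{align*}
The two bumps in the first line have the same integral, and the positive one lies to the left of the negative one. Hence $\Phi_{1,n}=\Phi_{2,n}$ outside $U_n=[-3n^3,3n^3]$, while uniformly on $U_n$,
\begin{equation}
\label{profiles}
\begin{aligned}
&e^{-\Phi_{1,n}(u)}\le1/n,&&\Phi_{1,n}'(u)=-\omega(u/n^2)+O(1/n),\\
&1+e^{-\Phi_{2,n}(u)}=\frac{R(-\omega(u/n^2))}{R(0)}+\frac1n,\quad&&\Phi_{2,n}'(u)=O(1/n).
\end{aligned}
\end{equation}
On all of $\mathbb R$ we have $\Phi_{i,n}''=O(n^{-2})$, and $-\kappa\le\Phi_{i,n}'\le1$ for $n\ge n_0$, say.

For $t<n$, write $z=n-t$ and $u=\log(z/\delta_n)$, with $\delta_n$ to be chosen. Put
\[
\gamma_{i,n}(t)=\frac{z^{-b}e^{\Phi_{i,n}(u)}}{\Gamma(1-b)}\quad(t<n),\qquad\gamma_{i,n}(t)=0\quad(t\ge n).
\]
This function is continuous, since it is a multiple of $z^{1-b}$ for small $z$. For fixed $n$, the function $\Phi_{i,n}(u)+\kappa u$ is bounded above. We can therefore choose $\delta_n$ so small that
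\begin{equation}
\label{delta}
\delta_ne^{3n^3}\le1/n\qquad\mbox{and}\qquad\gamma_{i,n}(t)\le e^{-n}z^{-b-\kappa}\quad(t<n,\ i=1,2).
\end{equation}
Set
\[
g_i(t)=e^{-t}+\sum_{n\ge n_0}e^{-n}\gamma_{i,n}(t).
\]
By \eqref{delta}, the series converges locally uniformly, and $\int_0^\infty t^kg_i(t)\,dt<\infty$ for all $k>-1$.

For $\Phi=\Phi_{i,n}$ and $\alpha\in\{a,b\}$,
\[
W^\alpha\gamma_{i,n}(t)=\frac{z^{\alpha-b}e^{\Phi(u)}}{\Gamma(\alpha)\Gamma(1-b)}\int_0^1(1-v)^{\alpha-1}v^{-b}e^{\Phi(u+\log v)-\Phi(u)}dv.
\]
The last exponential is at most $v^{-\kappa}$, and it equals $v^{\Phi'(u)}\exp(O(n^{-2}\log^2v))$. By dominated convergence, $W^\alpha\gamma_{i,n}(t)\sim z^{\alpha-b}e^{\Phi(u)}c_\alpha(\Phi'(u))$ as $n\to\infty$, uniformly in $z>0$. For $t\in[n-1,n)$, the terms of $g_i$ with index less than $n$ do not contribute to $W^\alpha g_i(t)$. By \eqref{delta}, those with larger index contribute $O(e^{-2n})$. Thus, uniformly in $0<z\le1$,
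\begin{equation}
\label{block}
e^nW^\alpha g_i(t)\sim e^z+z^{\alpha-b}e^{\Phi_{i,n}(u)}c_\alpha(\Phi_{i,n}'(u)).
\end{equation}
If $u\notin U_n$, the right side does not depend on $i$. If $u\in U_n$, then $z\le1/n$ and $\Phi_{i,n}(u)$ is bounded below uniformly in $n$, so the term $e^z$ is negligible for $\alpha=a$. In this case \eqref{profiles} and \eqref{block} give, uniformly and for both values of $i$,
\begin{equation}
\label{match}
\frac{W^bg_i(t)}{W^ag_i(t)}\sim z^p\,\frac{e^{-\Phi_{i,n}(u)}+c_b(\Phi_{i,n}'(u))}{c_a(\Phi_{i,n}'(u))}\sim z^pR(-\omega(u/n^2)).
\end{equation}
By \eqref{moments}, $m_p^{(1)}(t)\sim m_p^{(2)}(t)$ as $t\to\infty$.

Now take $t_n=n-\delta_n$, which corresponds to $u=0$. The $n$th term of $g_i$ accounts for a proportion $1-o(1)$ of $W^ag_i(t_n)$. Its contribution to the density of $T/\delta_n$ is proportional to
\[
y^{a-1}(1-y)^{-b}e^{\Phi_{i,n}(\log(1-y))-\Phi_{i,n}(0)},\qquad0<y<1.
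\]
Since $\Phi_{1,n}'(0)\to-\kappa$ and $\Phi_{2,n}'(0)\to0$, the two limit laws are $\mathrm{Beta}(a,1-b-\kappa)$ and $\mathrm{Beta}(a,1-b)$. The $p$th moments of $T/\delta_n$ are bounded by \eqref{match}, so the moments of order $q<p$ converge to those of the limit laws. The $q$th moment of $\mathrm{Beta}(a,\beta)$ is strictly decreasing in $\beta$, which proves the last assertion.
\end{pf}

We return to stochastic regular variation. By a \emph{test function} we mean a function $h:[0,\infty)\to[0,\infty)$ that is bounded on bounded sets. The next theorem has no restriction on $a+p$. As in the Drasin--Shea theory, its proof passes to a limiting integral equation, but here the equation may depend on the subsequence.

\begin{The}
\label{srv}
For a driving function $g$, the following are equivalent.
\begin{enumerate}
\item For some $p>0$ and some test function $h\in\RV_p$, the function $t\mapsto\EE_th(T)$ is finite and belongs to $\RV_p$.
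\item For some $p>0$, every $0<q<p$ and every test function $h\in\RV_q$, the function $t\mapsto\EE_th(T)$ is finite and belongs to $\RV_q$.
\item There are a constant $C>0$ and a locally bounded $\beta\in\RV_0$, with $\beta_*:=\liminf_{t\to\infty}\beta(t)\in(0,\infty]$, such that
\begin{equation}
\label{rep}
W^ag(t)\sim C\exp\Big(-\int_1^t\frac{\beta(u)}u\,du\Big),\qquad t\to\infty.
\end{equation}
\end{enumerate}
If (1) holds for a given $p$, then (3) holds with $\beta_*\ge p$. If (3) holds, then (2) holds for every $p\le\beta_*$, and for every test function $h\in\RV_q$ with $0<q<\beta_*$,
\begin{equation}
\label{formula}
\EE_th(T)\sim\frac{\Gamma(a+q)\,\Gamma(\beta(t)-q)}{\Gamma(a)\,\Gamma(\beta(t))}\,\beta(t)^q\,h\Big(\frac t{\beta(t)}\Big).
\end{equation}
\end{The}

\begin{pf}
Clearly (2) implies (1). Throughout, $(1+\xi x)^{-1/\xi}$ means $e^{-x}$ when $\xi=0$.

(1) $\Rightarrow$ (3). Put $M(t)=\EE_th(T)$ and $b=a+p$. Composing $M$ with an asymptotic inverse of $h$ \cite[Theorem 1.5.12]{BGT} gives $s\in\RV_1$ with $h(s(t))\sim M(t)$. For large $t$, define $\beta_0(t)>p$ by
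\[
\frac{\Gamma(b)\,\Gamma(\beta_0(t)-p)}{\Gamma(a)\,\Gamma(\beta_0(t))}=\Big(\frac{s(t)}t\Big)^p.
\]
The function $\Gamma(\beta-p)/\Gamma(\beta)$ decreases from $\infty$ to $0$ on $(p,\infty)$ and is equivalent to $\beta^{-p}$ at infinity. Hence $\log\beta_0(t)$ is a uniformly continuous function of $\log(s(t)/t)$, and $\beta_0\in\RV_0$. Let $\sigma(t)=t/\beta_0(t)$, which tends to infinity. We claim that
\begin{equation}
\label{local}
\sup_{0\le x\le1}\Big|\log\phi_t(\sigma(t)x)+\beta_0(t)\log\Big(1+\frac x{\beta_0(t)}\Big)\Big|\to0.
\end{equation}
It suffices to prove this along a subsequence of any given sequence $t_n\to\infty$. We may assume that $1/\beta_0(t_n)\to\xi\in[0,1/p]$. With $\sigma_n=\sigma(t_n)$,
\[
\Big(\frac{\sigma_n}{s(t_n)}\Big)^p\to\Lambda:=\frac{\Gamma(a)\,\Gamma(1/\xi)\,\xi^p}{\Gamma(b)\,\Gamma(1/\xi-p)},
\]
where $\Lambda=\Gamma(a)/\Gamma(b)$ if $\xi=0$, and $\Lambda=0$ if $\xi=1/p$. By the uniform convergence theorem, locally uniformly in $x\ge0$,
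\[
h_n(x):=\frac{h(\sigma_nx)}{h(\sigma_n)}\to x^p,\qquad
\ell_n(x):=\frac{h(\sigma_n)}{M(t_n+\sigma_nx)}\to\ell(x):=\Lambda(1+\xi x)^{-p}.
\]
Let $g_n(u)$ be the multiple of $g(t_n+\sigma_nu)$ for which $\nu_n(du)=u^{a-1}h_n(u)g_n(u)\,du$ is a probability measure on $(0,\infty)$. Define
\[
f_n(x)=\int_x^\infty(u-x)^{a-1}g_n(u)\,du,\qquad
J_n(x)=\int_x^\infty(u-x)^{a-1}h_n(u-x)g_n(u)\,du.
\]
Then $f_n=\ell_nJ_n$ and $J_n(0)=1$. Passing to a subsequence, we may assume that $\nu_n\to\nu$ weakly on the compact space $[0,\infty]$.

For $\eta>0$, take a continuous $\zeta$ with $\mathbf 1_{[2\eta,\infty)}\le\zeta\le\mathbf 1_{[\eta,\infty)}$, and let $J_n^\eta$ be $J_n$ with the factor $\zeta(u-x)$ inserted. Thus, for large $n$,
\[
J_n^\eta(x)=\int_{u\ge x+\eta}\zeta(u-x)\Big(1-\frac xu\Big)^{a-1}\frac{h_n(u-x)}{h_n(u)}\,\nu_n(du).
\]
Fix $x_1>0$. For $0\le x\le x_1$ and $u\ge x+\eta$, the ratio $(u-x)/u$ lies in a compact subset of $(0,1]$, and $\sigma_nu\to\infty$ uniformly. The integrand therefore converges uniformly to $\zeta(u-x)(1-x/u)_+^{b-1}$, which extends continuously to $[0,x_1]\times[0,\infty]$. So $J_n^\eta$ converges uniformly on $[0,x_1]$ to a continuous function. On the same interval, for large $n$,
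\[
0\le J_n-J_n^\eta\le\ell_nJ_n\sup_{y\le2\eta}h_n(y)\le2(\Lambda+1)(2\eta)^pJ_n.
\]
One small value of $\eta$ shows that the $J_n$ are eventually uniformly bounded on $[0,x_1]$. Letting $\eta\to0$ then shows that, locally uniformly,
\[
J_n(x)\to J(x):=\int_{(x,\infty]}(1-x/u)^{b-1}\nu(du).
\]
The function $J$ is continuous and $J(0)=1$. Also $f_n\to\ell J$ locally uniformly.

If $\varphi$ is continuous with compact support in $(0,\infty)$, then
\[
\int\varphi f_n\,dx=\int\Big[\int\varphi(x)(1-x/u)_+^{a-1}dx\Big]\frac{\nu_n(du)}{h_n(u)}.
\]
The bracket is continuous on $[0,\infty]$ and vanishes near $0$, and $1/h_n(u)\to u^{-p}$ uniformly away from $0$. Passing to the limit, we find that for almost every $v>0$,
\[
\ell(v)J(v)=\int_{(v,\infty)}(1-v/u)^{a-1}u^{-p}\,\nu(du).
\]
Multiplying by $(v-x)^{p-1}$ and integrating over $v>x$ gives
\begin{equation}
\label{limit}
J(x)=\nu(\{\infty\})+\frac\Lambda{B(a,p)}\int_x^\infty(v-x)^{p-1}(1+\xi v)^{-p}J(v)\,dv,\qquad x\ge0.
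\end{equation}
If $\xi=1/p$, then $\Lambda=0$ and $J=1$. If $\xi<1/p$, then $\nu(\{\infty\})=0$, since otherwise $J$ would be bounded below by a positive constant and the integral would diverge. For $\xi=0$, Theorem \ref{LauRao} with $k(y)=y^{p-1}/\Gamma(p)$ gives $J(x)=e^{-x}$. For $0<\xi<1/p$, we use $\log(1+\xi x)$ as the variable. Then \eqref{limit} becomes the equation of Theorem \ref{LauRao} with
\[
k(y)=\frac{(1-e^{-y})^{p-1}}{B(p,1/\xi-p)},
\]
for which $\theta=1/\xi-p$. In all three cases $J(x)=(1+\xi x)^p(1+\xi x)^{-1/\xi}$. Hence
\[
\phi_{t_n}(\sigma_nx)=\frac{f_n(x)}{f_n(0)}=\frac{M(t_n)}{M(t_n+\sigma_nx)}J_n(x)\to(1+\xi x)^{-1/\xi}
\]
locally uniformly, which proves \eqref{local}.

Take $u_0$ large and put $u_{k+1}=u_k+\sigma(u_k)$, so that $u_k\to\infty$. Let $\beta=1$ on $[1,u_0)$, and let
\[
\beta=\frac{\log(f(u_k)/f(u_{k+1}))}{\log(u_{k+1}/u_k)}\quad\mbox{on }[u_k,u_{k+1}).
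\]
The quantity $\beta_0\log(1+1/\beta_0)$ lies between $p\log(1+1/p)$ and $1$, so \eqref{local} gives $\beta(u_k)\sim\beta_0(u_k)$. Since $u_{k+1}/u_k\le1+1/p$, it follows that $\beta\sim\beta_0$. For a suitable $C$, relation \eqref{rep} is an equality at every $u_k$, and \eqref{local} extends it asymptotically to the intermediate points. This proves (3), with $\beta_*\ge p$.

(3) $\Rightarrow$ (2). Now put $\sigma(t)=t/\beta(t)$, and let $0<q'<\beta_*$. For large $t$ we have $\beta\ge\beta(t)/2$ on $[t,2t]$ and $\beta\ge q'$ on $[t,\infty)$. By \eqref{rep},
\[
\phi_t(\sigma(t)x)\le
\begin{cases}
2e^{-x/4},&0\le x\le\beta(t),\\
2^{1-\beta(t)/2}\,(2\beta(t)/x)^{q'},&x>\beta(t).
\end{cases}
\]
Thus $\phi_t(\sigma(t)x)$ is bounded by a constant multiple of $\min\{1,x^{-q'}\}$, uniformly in large $t$. Let $t_n\to\infty$ with $1/\beta(t_n)\to\xi$, and write $\sigma_n=\sigma(t_n)$. By \eqref{rep} and the uniform convergence theorem, $\phi_{t_n}(\sigma_nx)\to(1+\xi x)^{-1/\xi}$. Dominated convergence in \eqref{moments} gives, for all $0<q<\beta_*$,
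\[
\EE_{t_n}(T/\sigma_n)^q\to\frac1{B(a,q)}\int_0^\infty x^{q-1}(1+\xi x)^{-1/\xi}dx=\EE Z_\xi^q.
\]
Here $Z_0=G_a$ and $Z_\xi=G_a/(\xi G'_{1/\xi})$ for $\xi>0$, where $G_a$ and $G'_{1/\xi}$ are independent standard gamma variables with the indicated shapes. By tightness, uniform integrability and uniqueness of the Mellin transform, $T/\sigma_n\to Z_\xi$ in distribution.

Let $h\in\RV_q$ be a test function, with $0<q<q'<\beta_*$. Then $h(\sigma_ny)/h(\sigma_n)\to y^q$ uniformly on bounded sets. By Potter's bound \cite[Theorem 1.5.6]{BGT}, this ratio is at most a constant multiple of $1+y^{q'}$ for large $n$. Hence $\EE_{t_n}h(T)/h(\sigma_n)\to\EE Z_\xi^q$. In particular $\EE_th(T)$ is finite for large $t$, and then for all $t>0$, because finiteness of $m_{q'}(t)$ does not depend on $t$. The function $\xi\mapsto\EE Z_\xi^q$ is positive and continuous on $[0,1/q']$, so
\[
\EE_th(T)\sim h(\sigma(t))\,\EE Z_{1/\beta(t)}^q,
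\]
which is \eqref{formula}. The first factor belongs to $\RV_q$. The second is slowly varying, because $1/\beta(ct)-1/\beta(t)\to0$ for every $c>0$.
\end{pf}

\begin{Rem}
\begin{enumerate}
\item Taking $h(y)=y^p$ in (1) answers the first question of the introduction. If $m_p\in\RV_p$ for one $p>0$, then $(S,T)$ is stochastically regularly varying for all test functions with index in $(0,p)$.
\item A regularly varying driving function, as in \cite{Li23}, corresponds to a function $\beta$ with a finite limit. The class in Theorem \ref{srv} is larger. For example, let $d=2$ and $a_1=a_2=1$, and for large $t$ let $-g$ be the derivative of the right side of \eqref{rep}. The choice $\beta(t)=\log t$ gives a tail of lognormal type, and $\beta(t)=3+\sin\log\log t$ gives a tail whose local index oscillates between $2$ and $4$. In neither case is $g$ regularly varying.
\end{enumerate}
\end{Rem}

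\section{Concluding remarks}
\label{S4}

For continuous driving functions with unbounded support and given shape parameters, one finite conditional moment of any order $p>0$ determines the Liouville distribution. This determination is stable under small relative errors, in the sense of Theorem \ref{main}, exactly when $a+p\ge1$. In that range, the lower moments and the conditional law of $\log T$ can be approximated by those of any convenient Liouville model with the same $a$ and an asymptotically equivalent $p$th moment. For a moment in $\RV_p$, Theorem \ref{srv} gives the asymptotics of the lower moments for all $a,p>0$.

We have not tried to optimize the constant $2^p$ in Theorem \ref{comparison}, or the dependence of $\epsilon$ on $\eta$ in Theorem \ref{main}. Theorem \ref{srv} concerns test functions of positive index only. Test functions of index zero or of negative index are sensitive to small values of $T$, and so to local properties of $g$ that \eqref{rep} does not describe.

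\end{document}
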